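\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,enumerate}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathrm{T}}
\def\eps{\varepsilon}
\def\Lip{\operatorname{Lip}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Stability of Near-Minimizers in\\
$\ell_p$-Regularized Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How stable can a reconstruction algorithm be if it only has to solve an
$\ell_p$-regularized inverse problem up to a tolerance $\eps$? We
determine the best modulus of continuity that can be guaranteed for $M$
measurements of $N\geq2M$ pixels, for every $p\in[1,\infty)$ and up to
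factors that depend on $p$ alone. Perturbations are measured in the
$\ell_p$ norm of the object. For $p>1$, the optimal Lipschitz constant
is of order $(M/\eps)^{|1/p-1/2|}$, and a Gaussian average of exact
reconstructions is optimal at all scales. For $p=1$, it is of order
$\eps^{-1}\min\{M,\sqrt{M\log(eN/M)}\}$, with no restricted-isometry
assumption. The lower bounds hold for arbitrary maps, learned or not.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{econstructed} images can be trusted only if a small
change in the object causes a small change in the image. Deep networks
may fail this test~\cite{Antun}, which has renewed the interest in the
guarantees of variational methods. A standard method recovers an image
with $N$ pixels from measurements $y\in\R^M$ by minimizing
\begin{equation}\label{eq:J}
  J(y,f)=F(y-Af)+\lambda\norm{f}_p^p,\qquad f\in\R^N.
\end{equation}
The matrix $A$ models the scanner. The data term $F$ is typically
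$\frac12\norm{\cdot}_2^2$, or the convex indicator of $\{0\}$ if exact
consistency is required. For $p=1$, these two choices give the LASSO
and basis pursuit.

Del Aguila Pla, Neumayer, and Unser~\cite{source} proved that the
minimizer is a locally Lipschitz function of $y$ for $p\in(1,2]$ and a
H\"older function for $p>2$. They proposed to rank algorithms by the
exponents and constants in such bounds. We ask what lies at the top of
this ranking. In practice, \eqref{eq:J} is solved only up to a
tolerance. An algorithm is therefore free to choose among many images
of nearly minimal cost, and it could make this choice with stability in
mind. \emph{How much stability can the tolerance buy?}

We answer this question for all $p\in[1,\infty)$, with matching upper
and lower bounds in the number of measurements, the number of pixels,
the tolerance, and the size of the perturbation. For $p>1$, there is a
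critical scale $(\eps/M)^{1/\min\{p,2\}}$. Above it, no algorithm has a
better worst-case guarantee than the exact minimizer. Below it,
averaging over suitably shaped noise gives Lipschitz stability with the
optimal constant. The case $p=1$ obeys a different law, which contains
the logarithm familiar from compressed sensing although nothing is
assumed about sparsity.

\subsection{Related Work}

Recent sensitivity results concern exact minimizers. They cover the
LASSO~\cite{Berk}, wider classes of regularizers~\cite{Cui}, and
learned sparsity penalties~\cite{Behrens}. Their constants depend on
the operator and, for the LASSO, cannot be bounded in terms of its
size. Tradeoffs between stability and the recovery of a ground truth
are studied in~\cite{Gottschling}. Our notion of accuracy refers
instead to the cost, as in the Lipschitz approximation algorithms for
graph problems of~\cite{Kumabe}.

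The closest results belong to approximation theory. Under exact
consistency, an algorithm $R$ yields a near-best approximation
$x-R(Ax)$ of $x$ from $\ker A$. Bj\"ornest{\aa}l~\cite{Bjornestal}
showed that best approximation from subspaces of $L_p$ is H\"older
continuous on bounded sets with exponent $\min\{p/2,2/p\}$. A theorem
of Lewis~\cite{Lewis} gives a linear reconstruction with constant
$M^{|1/p-1/2|}$, but its cost can be far from minimal.
Al'brecht~\cite{Albrecht} constructed near-best approximations with
Lipschitz constant $c(n,p)(1+\eps^{-|1/p-1/2|})$, where $n$ is the
dimension of the subspace (here, $N-M$). He showed that this order in
$\eps$ is sharp and that it becomes $1/\eps$ in $L_1$. We replace
$c(n,p)$ by the sharp function of the codimension $M$ (and of $N$, if
$p=1$), and we find the whole modulus of continuity. To our knowledge,
these joint upper and lower bounds are new.

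Several of our tools are borrowed. Gaussian smoothing is a common way
to obtain robustness~\cite{Cohen}. We shape the noise by maximizing a
determinant, as in~\cite{Lewis}. Averaging minimizers over random
linear perturbations of the cost is the idea behind the Steiner
point~\cite{BL} and the perturbed leader~\cite{Kalai}, and entropic
penalties are used for stability in~\cite{Kumabe}. For $p=1$, we
combine these last two devices across all amplitude levels of the
image. Theorem~\ref{th:linear} is a finite-scale form of the
linearization arguments of~\cite{Lindenstrauss,GK}.

\section{Approximate Variational Reconstruction}\label{sec:setup}

As in the stability tests of~\cite{Antun}, we measure a perturbation by
the change of the object that causes it. For $A$ of rank $M$, this
amounts to equipping $\R^M$ with the norm
\[
  \norm{y}_A=\min\{\norm{x}_p: Ax=y\}.
\]
It is unaffected by rescaling or remixing the detectors, so that
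different operators can be compared. Upper bounds transfer to the
Euclidean norm used in~\cite{source} through
$\norm{y}_A\leq\norm{A^\dagger}_{2\to p}\norm{y}_2$, where $A^\dagger$
is the pseudoinverse. We consider the data set
$Y=\{y:\norm{y}_A\leq1\}$ and write $J^\star(y)=\min_fJ(y,f)$.

\begin{definition}[Accuracy and Stability]
An algorithm is any map $R\colon Y\to\R^N$. It is $\eps$-accurate if
$J(y,R(y))\leq J^\star(y)+\lambda\eps$ on $Y$, and consistent if
$AR(y)=y$ on $Y$. Its modulus of continuity is
\[
  \omega_R(t)=\sup_{\substack{y,y'\in Y\\ \norm{y-y'}_A\leq t}}
  \norm{R(y)-R(y')}_p,
\]
and $\Lip(R)=\sup_{t>0}\omega_R(t)/t$.
\end{definition}

The best guarantees that are valid for all operators are
\[
  \omega_p^\star(t)=\sup_A\inf_R\omega_R(t),\qquad
  K_p^\star=\sup_A\inf_R\Lip(R).
\]
Here, $A$ ranges over the $M\times N$ matrices of rank $M$, and $R$
over the $\eps$-accurate algorithms for $A$. Two special cases show
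what to expect.

\subsection{$\ell_2$ Regularization}

Let $f$ and $f'$ be the minimizers for the data $y$ and $y+Ax$. For
$p=2$, Lemma~\ref{lem:mono} in the Appendix gives
$\norm{f'-f}_2^2\leq\langle f'-f,x\rangle$. The exact solution map is
thus $1$-Lipschitz, and the tolerance is not needed.

\subsection{$\ell_1$ Regularization}

Consider basis pursuit with
\[
  A=\begin{pmatrix}1&1&0\\1&-1&1/(2\eps)\end{pmatrix},
  \qquad y_\pm=(1,\pm1).
\]
Then $\norm{y_\pm}_A=1$ and $\norm{y_+-y_-}_A\leq4\eps$. An
$\eps$-accurate output has $f_1+f_2=1$, hence $|f_3|\leq\eps$, hence
$\pm(f_1-f_2)\geq1/2$. Every $\eps$-accurate algorithm therefore has
$\Lip(R)\geq1/(4\eps)$. The perturbation enters through one pixel,
while accuracy forces the response onto others. Our lower bounds run
many such mechanisms on one shared background.

\section{Stability of Near-Minimizers}\label{sec:results}

We work under the following assumptions:
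\begin{enumerate}[({A}1)]
\item $\lambda>0$, and $F\colon\R^M\to[0,\infty]$ is convex and lower
semicontinuous, has bounded sublevel sets, and satisfies $F(0)=0$;
\item $2\leq M\leq N/2$ and $0<\eps\leq1/64$.
\end{enumerate}
The upper bounds also hold for all $1\leq M\leq N$. The constants
$c,C$ and those implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend
only on $p$. We set
\[
  r=\min\{p,2\},\qquad \beta=\min\{p/2,\,2/p\},
\]
so that $(1-\beta)/r=|1/p-1/2|$. Table~\ref{tab} summarizes the
results, which are proved in Section~\ref{sec:proofs}.

\begin{table}
\caption{Optimal stability of $\eps$-accurate algorithms.\label{tab}}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{r|c|c}
\hline\hline
 & Order of $K_p^\star$ & Critical scale\\ \hline
$p=1$ & $\eps^{-1}\min\{M,\sqrt{M\log(eN/M)}\}$ & $\eps/M$\\
$p\in(1,2]$ & $(M/\eps)^{1/p-1/2}$ & $(\eps/M)^{1/p}$\\
$p\in[2,\infty)$ & $(M/\eps)^{1/2-1/p}$ & $(\eps/M)^{1/2}$\\
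\hline\hline
\end{tabular}
\end{table}

\subsection{Optimal Modulus for $p\in(1,\infty)$}

\begin{theorem}[Optimal Stability, $p\in(1,\infty)$]\label{th:p}
Assume (A1)--(A2). Then $K_p^\star\asymp(M/\eps)^{|1/p-1/2|}$ and, for
$t\in(0,1]$,
\begin{equation}\label{eq:mainp}
  \omega_p^\star(t)\asymp
  \min\Bigl\{t^\beta,\ \Bigl(\frac M\eps\Bigr)^{|1/p-1/2|}t\Bigr\}.
\end{equation}
For every $A$, one algorithm attains the upper bound for all $t$. It is
$R(y)=\E\,S(y+Ag)$, where $S$ is the exact solution map and $g$ is a
centered Gaussian image whose law depends only on $A$, $p$, and $\eps$.
\end{theorem}

In particular, no family of $\eps$-accurate algorithms has a H\"older
exponent above $\beta$ with a constant independent of the operator and
of $M$. Neither $N$, nor $F$, nor $\lambda$ affects~\eqref{eq:mainp}.

\subsection{Optimal Modulus for $p=1$}

At $p=1$, Theorem~\ref{th:p} would suggest the constant
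$\sqrt{M/\eps}$. The true one is larger. For $\mu\in[1,N]$, let
\[
  w(\mu)=\min\Bigl\{1,\sqrt{\log(eN/\mu)/\mu}\Bigr\}.
\]

\begin{theorem}[Optimal Stability, $p=1$]\label{th:one}
Assume (A1)--(A2). Then, with absolute constants,
\[
  K_1^\star\asymp\frac1\eps\min\Bigl\{M,\sqrt{M\log(eN/M)}\Bigr\}
\]
and
\[
  \omega_1^\star(t)\asymp
  \begin{cases}
    (Mt/\eps)\,w(M), & 0<t\leq\eps/M,\\
    w(\eps/t), & \eps/M\leq t\leq\eps,\\
    1, & \eps\leq t\leq1.
  \end{cases}
\]
\end{theorem}

At a fixed undersampling ratio, every LASSO or basis-pursuit problem
thus has an $\eps$-accurate solver with Lipschitz constant
$O(\sqrt M/\eps)$. This holds even if the minimizer is not unique or
the submatrices of $A$ are nearly singular.

\subsection{Prescribed Operators}

The lower bounds above use specially designed operators. For consistent
algorithms, there is also a bound for each given operator, which needs
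no assumption on the cost. Let
\[
  \Lambda_p(A)=\min\{\norm{BA}_{p\to p}: AB=\mathrm{Id}\}
\]
be the least Lipschitz constant of a consistent linear algorithm.

\begin{theorem}[No Gain from Nonlinearity at Small Scales]
\label{th:linear}
Let $p\in[1,\infty)$ and let $A$ have rank $M$. Every consistent Borel
algorithm satisfies $\omega_R(t)\gtrsim\Lambda_p(A)\,t$ for
$0<t\leq M^{-1/r}$.
\end{theorem}

As an example, let $N$ be a power of two and let $A$ keep each row of
the Walsh--Hadamard matrix independently with probability $1/2$. With
probability $1-O(1/N)$, we have $\Lambda_p(A)\gtrsim M^{|1/p-1/2|}$
(Proposition~\ref{prop:walsh}). Every consistent Borel algorithm then
has $\omega_R(t)\gtrsim t^\beta$ at $t=M^{-1/r}$. The exponent $\beta$
is therefore already a barrier for ordinary random subsampling.

\section{Mathematical Formalization}\label{sec:proofs}

Replacing $F$ by $F/\lambda$, we assume that $\lambda=1$. Since
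$F(0)=0$, we have $J^\star(y)\leq\norm{y}_A^p$, so that every minimizer
has norm at most $\norm{y}_A$. Subdividing segments in $Y$ gives
\begin{equation}\label{eq:sub}
  \omega_R(t)\geq\tfrac12\min\{1,t/T\}\,\omega_R(T),\qquad t,T>0.
\end{equation}
The function $\omega_p^\star$ inherits~\eqref{eq:sub}, and
$K_p^\star\geq\omega_p^\star(t)/t$.

We prepare three tools in
Sections~\ref{sec:smooth}--\ref{sec:hard} and assemble them in
Section~\ref{sec:final}.

\subsection{Abstract Smoothing Principle}\label{sec:smooth}

The first tool turns stability at one scale into stability at all
smaller scales. It uses noise that costs little but masks every small
perturbation.

\begin{lemma}[Shape of the Noise]\label{lem:noise}
Let $p\in[1,\infty)$ and $\sigma\in(0,1]$. There is a centered Gaussian
vector $g\in\R^N$ with $\E\norm{g}_p^2\lesssim1$ such that the
covariance $\Sigma$ of $Ag$ is invertible and
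\begin{align}
  |h|_\Sigma\coloneqq(h^\T\Sigma^{-1}h)^{1/2}
    &\leq3\sigma^{-1}M^{1/r}\norm{h}_A,\label{eq:mask}\\
  \E\norm{f+g}_p^p&\leq\norm{f}_p^p+C\sigma^r\label{eq:cost}
\end{align}
for all $h\in\R^M$ and $\norm{f}_p\leq1$.
\end{lemma}
\begin{proof}
Let $\Gamma$ maximize $\det(A\Gamma A^\T)$ over the compact set of
positive semidefinite matrices with $\sum_i\Gamma_{ii}^{p/2}\leq1$. The
maximum is positive because $A$ has rank $M$. If $\norm{x}_p\leq1$,
then
\[
  (1+1/M)^{-2/r}\bigl(\Gamma+M^{-2/r}xx^\T\bigr)
\]
lies in the same set. This follows from the subadditivity of
$u\mapsto u^{p/2}$ if $p\leq2$, and from the triangle inequality in
$\ell_{p/2}$ otherwise. Comparing determinants, we find for $h=Ax$ that
\[
  1+M^{-2/r}h^\T(A\Gamma A^\T)^{-1}h\leq(1+1/M)^{2M/r}\leq e^2.
\]
Thus, \eqref{eq:mask} holds for $g\sim\mathcal N(0,\sigma^2\Gamma)$.

The standard deviations $\sigma_i$ of the $g_i$ satisfy
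$\sum_i\sigma_i^p\leq\sigma^p$. The bound on $\E\norm{g}_p^2$ follows
from Minkowski's inequality if $p\leq2$ and from Jensen's inequality
otherwise. For $p\leq2$,
\[
  \E|f_i+g_i|^p\leq(f_i^2+\sigma_i^2)^{p/2}\leq|f_i|^p+\sigma_i^p.
\]
For $p>2$, Taylor's formula bounds the left side by
$|f_i|^p+C(|f_i|^{p-2}\sigma_i^2+\sigma_i^p)$. Summation and H\"older's
inequality give~\eqref{eq:cost}.
\end{proof}

For a Borel map $S\colon\R^M\to\R^N$, consider the conditions
\begin{enumerate}[({B}1)]
\item $\norm{S(y+h)-S(y)}_p\leq Q\,(1+\norm{y}_A)$ for all $y\in\R^M$
and $\norm{h}_A\leq\tau$, where $\tau\in(0,1]$;
\item $J(y,S(y))\leq(1+\gamma)J^\star(y)$ for all $y\in\R^M$, where
$\gamma\in[0,1]$.
\end{enumerate}

\begin{proposition}[Smoothing]\label{prop:smooth}
Assume (B1), and let $S_\sigma(y)=\E\,S(y+Ag)$ with $g$ as in
Lemma~\ref{lem:noise}. Then $S_\sigma$ is smooth, and its restriction
to $Y$ has the following properties:
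\begin{enumerate}[(i)]
\item $\omega_{S_\sigma}(\tau)\lesssim Q$;
\item if $\tau=\sigma M^{-1/r}$, then $\Lip(S_\sigma)\lesssim Q/\tau$;
\item under (B2), it is $C(\gamma+\sigma^r)$-accurate.
\end{enumerate}
\end{proposition}
\begin{proof}
By (B1), $S$ grows at most quadratically, so its Gaussian convolution
is smooth. Put $z=Ag$. Since $\E\norm{z}_A^2\lesssim1$, averaging (B1)
gives (i).

For (ii), fix $y\in Y$ and $h\neq0$, and let $\hat h=h/|h|_\Sigma$.
Write $z=\zeta\hat h+z'$, where $\zeta=\hat h^\T\Sigma^{-1}z$ is
standard normal and independent of $z'$. As $z'=\E[z\mid z']$, we have
$\E\norm{z'}_A^2\lesssim1$. We differentiate the Gaussian density and
use $\E[\zeta S(y+z')]=0$ to get
\[
  \partial_hS_\sigma(y)=
  |h|_\Sigma\,\E\bigl[\zeta\,\bigl(S(y+z)-S(y+z')\bigr)\bigr].
\]
The segment from $y+z'$ to $y+z$ splits into at most
$1+|\zeta|\norm{\hat h}_A/\tau$ pieces of length at most $\tau$. Across
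each piece, $S$ changes by at most $Q(2+\norm{z}_A+\norm{z'}_A)$. The
Cauchy--Schwarz inequality and~\eqref{eq:mask} yield
\[
  \norm{\partial_hS_\sigma(y)}_p
  \lesssim Q\bigl(|h|_\Sigma+\norm{h}_A/\tau\bigr)
  \lesssim Q\norm{h}_A/\tau.
\]
This proves (ii), because $Y$ is convex.

For (iii), let $f$ minimize $J(y,\cdot)$ with $y\in Y$. The cost is
jointly convex in its two arguments, so
\begin{align*}
  J(y,S_\sigma(y))&\leq(1+\gamma)\,\E J^\star(y+Ag)\\
  &\leq(1+\gamma)\,\E J(y+Ag,f+g)\\
  &\leq(1+\gamma)\bigl(J^\star(y)+C\sigma^r\bigr).
\end{align*}
The last step uses~\eqref{eq:cost} and the fact that the residual
$y-Af$ is unchanged. It remains to recall that $J^\star(y)\leq1$.
\end{proof}

\subsection{Multilevel Perturbation of the $\ell_1$ Regularizer}
\label{sec:multi}

For $p=1$, exact minimizers do not satisfy a useful form of (B1). We
add a penalty that behaves like an entropy on small pixel values. Its
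curvature must fade on large values, since a full entropy would cost
$\log N$ in place of $\log(eN/M)$. There are few large pixels, and we
stabilize them by random perturbations, one for each dyadic amplitude.

\begin{proposition}[Stability at One Scale, $p=1$]\label{prop:multi}
Let $\mu\in[1,N]$ and $\delta\in(0,1/15]$. There is a continuous map
$S$ that satisfies (B1) with $\tau=\delta/\mu$ and $Q\lesssim w(\mu)$,
and (B2) with $\gamma=15\delta$.
\end{proposition}
\begin{proof}
\emph{Step 1: The penalty.} Let $L=\log(eN/\mu)$, which lies in
$[1,N/\mu]$. Let $\kappa_j=2^jL/\mu$ for $j\geq0$, so that
$\kappa_j\geq1/N$, and let
\[
  D(u)=L\,(|u|+1/N)\,(1+|u|/\kappa_0)^{1/8}.
\]
Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=1/D$. Splitting the
integral at $\kappa_0$ and using $N\kappa_0\leq(N/\mu)^2$, we get
\begin{equation}\label{eq:int}
  \int_0^\infty\frac{\mathrm du}{D(u)}
  \leq\frac{\log(1+N\kappa_0)+8}{L}\leq10.
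\end{equation}

Fix an odd $C^2$ function $\chi$ with $\chi(u)=u$ on $[0,1]$, $\chi'=0$
on $[2,\infty)$, $0\leq\chi'\leq1$, and $|\chi''|\leq2$. Put
$\chi_j(u)=\kappa_j\chi(u/\kappa_j)$ and $\psi_j=\chi_{j+1}-\chi_j$.
Then
\begin{equation}\label{eq:levels}
  u=\chi_0(u)+\sum_{j\geq0}\psi_j(u).
\end{equation}
The function $\psi_j$ vanishes on $[-\kappa_j,\kappa_j]$. Its
derivatives satisfy $|\psi_j'|\leq1$ and $|\psi_j''|\leq2/\kappa_j$,
and they vanish unless $\kappa_j<|u|<4\kappa_j$. Let
\[
  D_j=7L\,2^{j/8}\kappa_j,\qquad a_j=\frac{2^{-3j/8}}{60L}.
\]
We have $D\leq D_j$ on $[-4\kappa_j,4\kappa_j]$, and hence
$a_j|\psi_j''|\leq1/(4D)$ everywhere. For an array $\xi=(\xi_{ij})$
with entries in $[-1,1]$, define
\[
  \Phi_\xi(f)=\sum_{i=1}^N\Bigl(\phi(f_i)
   +\sum_{j\geq0}a_j\xi_{ij}\psi_j(f_i)\Bigr).
\]
At most two of the $\psi_j''$ are nonzero at any point. The $i$th
summand thus has a second derivative between $1/(2D)$ and $3/(2D)$. It
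follows that $\Phi_\xi$ is strictly convex and, by~\eqref{eq:int}, that
$\norm{\nabla\Phi_\xi}_\infty\leq15$ and
$0\leq\Phi_\xi\leq15\norm{\cdot}_1$.

\emph{Step 2: The algorithm.} Let $f(y,\xi)$ be the unique minimizer of
$J(y,\cdot)+\delta\Phi_\xi$, and let $W(y,\xi)$ be the minimal value.
Comparison with a minimizer of $J(y,\cdot)$ shows that
\begin{equation}\label{eq:acc}
  J(y,f(y,\xi))\leq(1+15\delta)J^\star(y).
\end{equation}
In particular, $\norm{f(y,\xi)}_1\leq2\norm{y}_A$. Draw the $\xi_{ij}$
independently with density $\cos^2(\pi u/2)$ on $[-1,1]$, and set
\[
  S(y)=\E f(y,\xi).
\]

To compare minimizers, we use
\[
  \Delta(u,u')=(u'-u)\int_u^{u'}\frac{\mathrm ds}{D(s)}\geq0.
\]
Let $\norm{y}_A,\norm{y'}_A\leq\rho$, $f=f(y,\xi)$, and
$f'=f(y',\xi')$. The subgradients of $\norm{\cdot}_1+\delta\Phi_\xi$
have entries in $[-2,2]$, and the subdifferential of $\norm{\cdot}_1$
is monotone. Lemma~\ref{lem:mono} therefore gives
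\[
  \delta\langle\nabla\Phi_{\xi'}(f')-\nabla\Phi_\xi(f),f'-f\rangle
  \leq4\norm{y'-y}_A.
\]
We add and subtract $\nabla\Phi_\xi(f')$ and use the curvature bound
and $\norm{f'-f}_1\leq4\rho$ to obtain
\begin{multline}\label{eq:energy}
  \sum_i\Delta(f_i,f_i')\leq\frac8\delta\norm{y'-y}_A\\
  +8\rho\sum_ja_j\max_i|\xi_{ij}'-\xi_{ij}|.
\end{multline}
Hence, $f(y,\xi)$ and $S$ are continuous. Condition (B2) follows
from~\eqref{eq:acc} by Jensen's inequality.

For the rest of the proof, fix $y$ and $y'$ with
$\norm{y'-y}_A\leq\delta/\mu$. Let $\rho=1+\norm{y}_A$, $f=f(y,\xi)$,
and $f'=f(y',\xi)$. Then
\begin{equation}\label{eq:energy2}
  \sum_i\Delta(f_i,f_i')\leq8/\mu.
\end{equation}
Since $\norm{S(y')-S(y)}_1\leq4\rho$ and $\rho\geq1$, it suffices to
show that
\begin{equation}\label{eq:goal}
  \norm{S(y')-S(y)}_1\lesssim\sqrt{\rho L/\mu}.
\end{equation}
We treat the terms of~\eqref{eq:levels} separately. If $|\psi'|\leq1$,
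and if $D\leq D^*$ at all points between $u$ and $u'$ where
$\psi'\neq0$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
  |\psi(u')-\psi(u)|^2\leq D^*\Delta(u,u').
\end{equation}

\emph{Step 3: Small amplitudes.} For $\psi=\chi_0$ and the pair
$(f_i,f_i')$, we can take $D^*=2L(|f_i|+|f_i'|+1/N)$. These numbers sum
to at most $10\rho L$. By~\eqref{eq:energy2}, \eqref{eq:cs}, and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:base}
  \sum_i|\chi_0(f_i')-\chi_0(f_i)|\leq\sqrt{80\rho L/\mu}.
\end{equation}

\emph{Step 4: Predictable pixels at level $j$.} Let
$z_i=\psi_j(f_i')-\psi_j(f_i)$. Let $\E_j$ denote the expectation over
$(\xi_{ij})_{i=1}^N$, with the other levels fixed. Let $\xi^0$ be $\xi$
with level $j$ set to zero, and define
\[
  I=\bigl\{i:\max\{|f_i(y,\xi^0)|,|f_i(y',\xi^0)|\}>\kappa_j/2\bigr\}.
\]
This set does not depend on the variables of level $j$, and
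$|I|\leq8\rho/\kappa_j$.

Put $V=W(y',\xi)-W(y,\xi)$. Shifting a competitor by a minimal preimage
of $\pm(y'-y)$ preserves its residual, so $|V|\leq2\delta/\mu$. As a
function of $\xi_{ij}$, the value $W(y,\xi)$ is a minimum of affine
functions. Its supergradient $\delta a_j\psi_j(f_i)$ is continuous and
is therefore its derivative. Integration by parts, with no boundary
terms, yields
\[
  \delta a_j\,\E_jz_i=\E_j\frac{\partial V}{\partial\xi_{ij}}
  =\pi\,\E_j\bigl[V\tan(\pi\xi_{ij}/2)\bigr].
\]
The variables $\tan(\pi\xi_{ij}/2)$ are independent, with mean zero and
variance one. Bessel's inequality gives
$\norm{\E_jz}_2\leq2\pi/(\mu a_j)$, and thus
\begin{equation}\label{eq:inside}
  \sum_{i\in I}|\E_jz_i|
  \leq\sqrt{\frac{8\rho}{\kappa_j}}\,\frac{2\pi}{\mu a_j}
  \lesssim2^{-j/8}\sqrt{\frac{\rho L}\mu}.
\end{equation}

\emph{Step 5: Other pixels at level $j$.} Let
$I'=\{i\notin I:z_i\neq0\}$. If $i\in I'$, then $|f_i|>\kappa_j$ or
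$|f_i'|>\kappa_j$. In the first case, the interval between
$f_i(y,\xi^0)$ and $f_i$ contains a subinterval of
$[-\kappa_j,\kappa_j]$ of length $\kappa_j/2$, so that
\[
  \Delta(f_i(y,\xi^0),f_i)\geq\kappa_j^2/(4D_j).
\]
By~\eqref{eq:energy}, the left sides sum to at most $8\rho a_j$. The
second case is the same with $y'$ in place of $y$. Therefore,
$|I'|\leq64\rho a_jD_j/\kappa_j^2$. We apply~\eqref{eq:cs} with
$D^*=D_j$, and then~\eqref{eq:energy2}, to get
\begin{equation}\label{eq:outside}
  \sum_{i\notin I}|z_i|\leq\sqrt{\frac{8|I'|D_j}\mu}
  \lesssim2^{-j/16}\sqrt{\frac{\rho L}\mu}.
\end{equation}

Together, \eqref{eq:inside} and~\eqref{eq:outside} bound
$\norm{\E_jz}_1$, and hence $\norm{\E z}_1$, by
$C2^{-j/16}\sqrt{\rho L/\mu}$. Summing over $j$ and
adding~\eqref{eq:base} proves~\eqref{eq:goal}.
\end{proof}

\subsection{Operators That Force Instability}\label{sec:hard}

We first remove the dependence on $F$. Call $R$ \emph{admissible} for
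$A$ if it is consistent and $\norm{R(y)}_p^p\leq\norm{y}_A^p+2\eps$
on~$Y$.

\begin{lemma}[Reduction to Consistency]\label{lem:reduce}
For every $M\times N$ matrix $A$ of rank $M$, we have
$\omega_p^\star(t)\geq\inf\{\omega_R(t):R\text{ admissible for }A\}$.
\end{lemma}
\begin{proof}
Let $R_k$ be $\eps$-accurate for the operator $kA$, $k>0$, and note
that $\norm{ky}_{kA}=\norm{y}_A$. For $y\in Y$, the image $f=R_k(ky)$
satisfies $\norm{f}_p^p\leq\norm{y}_A^p+\eps$ and $F(k(y-Af))\leq2$. By
(A1), $\norm{A^\dagger(y-Af)}_p\leq C_{A,F}/k$, uniformly in $y$ and
$R_k$. For large $k$, the map $R(y)=f+A^\dagger(y-Af)$ is therefore
admissible, and $\omega_R\leq\omega_{R_k}+2C_{A,F}/k$. Let
$k\to\infty$.
\end{proof}

\begin{proposition}[Forced Instability]\label{prop:hard}
Assume (A1)--(A2). Let $d\in\{1,2,4,\dots\}$ and let $n\geq1$ be an
integer, with $n=1$ if $p>1$. Suppose that $m=nd\leq M-1$ and
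$d2^n\leq N/2$. Let $\eta\in[16\eps,1/2]$ and $\tau=(\eta/m)^{1/p}$.
Then
\begin{align*}
  \omega_1^\star(2\tau)&\gtrsim d^{-1/2}&&\text{if }p=1,\\
  \omega_p^\star(2\tau)&\gtrsim\tau^{p/2}&&\text{if }p\in(1,2],\\
  \omega_p^\star\bigl(2^{(p+3)/2}\tau^{p/2}\bigr)&\geq\tau
    &&\text{if }p>2.
\end{align*}
\end{proposition}
\begin{proof}
Equip $\Omega=\{\pm1\}^n\times\{1,\dots,d\}$ with the uniform
probability measure, and let $H$ be a $d\times d$ Hadamard matrix. The
$m$ functions
\[
  \varphi_j(x,l)=x_iH_{kl},\qquad j=(i,k),
\]
take the values $\pm1$, have mean zero, and are orthonormal. An image
is a pair $(u,z)\in L_p(\Omega)\oplus_p\ell_p^m$, a space that is
isometric to $\ell_p^{d2^n+m}$. For $\alpha>0$ to be chosen, define
\[
  A(u,z)=\Bigl(\int u,\ \Bigl(\frac1\alpha\int\varphi_ju
  +\frac{z_j}\tau\Bigr)_{j}\Bigr)\in\R^{1+m}.
\]
We reach the size $M\times N$ by adding $M-m-1$ directly measured
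pixels and then unmeasured ones. Setting the new data to zero and
discarding the new pixels preserves admissibility and does not increase
the modulus. By Lemma~\ref{lem:reduce}, it thus suffices to bound
$\omega_R$ for an algorithm $R$ that is admissible for this $A$.

For $s\in\{\pm1\}^m$, let $y_s=(1/2,s)=A(1/2,\tau s)$. Then
$\norm{y_s}_A^p\leq2^{-p}+\eta\leq1$. Write $R(y_s)=(u_s,z_s)$ and
\[
  b_j(s)=\frac1\alpha\int\varphi_ju_s,\qquad c(s)=\frac{z_s}\tau,
\]
so that $b(s)+c(s)=s$. With $s$ and $j$ uniformly distributed, the
numbers $\bar b=\E[s_jb_j(s)]$ and $\bar c=\E[s_jc_j(s)]$ sum to one.

Let $s^j$ be $s$ with its $j$th sign flipped. Both
$(\alpha\varphi_j,0)$ and $(0,\tau e_j)$ are mapped to $(0,e_j)$, so
$\norm{y_s-y_{s^j}}_A\leq2\min\{\alpha,\tau\}$. By symmetry,
$2\bar b=\E[s_j(b_j(s)-b_j(s^j))]$, and likewise for $\bar c$. Since
$|\int\varphi_ju|\leq\norm{u}_{L_p}$, we conclude that
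\begin{equation}\label{eq:flip}
  \omega_R(2\tau)\geq2\alpha\bar b,\qquad
  \omega_R(2\alpha)\geq2\tau\bar c.
\end{equation}

\emph{Case $p>2$.} Choose $\alpha^2=2^{p+1}\eta/m$. Admissibility and
Bessel's inequality give
\begin{align*}
  2^{-p}+2\eta\geq\norm{u_s}_{L_2}^p
  &\geq\bigl(\tfrac14+\alpha^2\norm{b(s)}_2^2\bigr)^{p/2}\\
  &\geq2^{-p}\bigl(1+4\alpha^2\norm{b(s)}_2^2\bigr).
\end{align*}
Hence, $\norm{b(s)}_2^2\leq m/4$ and $\bar b\leq1/2\leq\bar c$. The
claim follows from the second inequality in~\eqref{eq:flip}.

\emph{Case $p\leq2$.} Let $\theta=1$ if $p=1$ and
$\theta=\sqrt{\eta/20}$ otherwise, and choose
$\alpha=\theta/\sqrt{2d}$. We exhibit a cheaper preimage of $y_s$. Let
$v_{il}\in\{\pm1\}$ be a sign of $\sum_ks_{ik}H_{kl}$, and put
\[
  \tilde u(x,l)=\frac12\prod_{i=1}^n(1+\theta x_iv_{il}).
\]
This function is nonnegative with integral $1/2$, and
$\norm{\tilde u}_{L_p}^p\leq2^{-p}+\eta/40$. The last bound is clear
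for $p=1$. For $p>1$, it follows from
$\norm{\tilde u}_{L_2}^2=(1+\theta^2)/4$. The coefficients
\[
  \tilde b_{ik}=\frac1\alpha\int\varphi_{ik}\tilde u
  =\frac1{\sqrt{2d}}\sum_lH_{kl}v_{il}
\]
satisfy $\norm{\tilde b}_2^2=m/2$. By~\eqref{eq:khin},
\[
  \E\langle\tilde b,s\rangle=\frac1{\sqrt{2d}}\sum_{i,l}
  \E\Bigl|\sum_ks_{ik}H_{kl}\Bigr|\geq\frac m2.
\]
Thus, $\E\norm{s-\tilde b}_2^2\leq m/2$, and Jensen's inequality gives
$\E\norm{\tau(s-\tilde b)}_p^p\leq\eta/\sqrt2$. Because
$A(\tilde u,\tau(s-\tilde b))=y_s$, we obtain
\[
  \E\norm{y_s}_A^p\leq2^{-p}+3\eta/4.
\]
On the other hand, $\int u_s=1/2$ forces
$\norm{u_s}_{L_p}^p\geq2^{-p}$. Admissibility now implies that
\[
  \eta\,\E|c_j(s)|^p=\E\norm{z_s}_p^p\leq3\eta/4+2\eps\leq7\eta/8.
\]
Hence, $\bar c\leq\sqrt{7/8}\leq15/16$, and~\eqref{eq:flip} gives
$\omega_R(2\tau)\geq\alpha/8$. Finally, $\alpha=(2d)^{-1/2}$ if $p=1$,
and $\alpha=\tau^{p/2}/\sqrt{40}$ if $p>1$.
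\end{proof}

\subsection{Proofs of the Main Statements}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{th:p}]
\emph{Upper bound.} We first check that the exponent
of~\cite{Bjornestal} applies to the exact solution map $S$ for any $F$.
Let $\norm{h}_A\leq\tau\leq1$ and $\rho=1+\norm{y}_A$. The vectors
$f=S(y)/\rho$ and $f'=S(y+h)/\rho$ lie in the unit ball of $\ell_p$.
With $G_p$ as in the Appendix, put $u=G_p(f')-G_p(f)$ and
$b=\langle u,f'-f\rangle$, and let $q=p/(p-1)$. Lemma~\ref{lem:mono}
and the homogeneity of $G_p$ give $b\leq\norm{u}_q\tau/\rho$. We
apply~\eqref{eq:growth} to $f,f'$ with exponent $p$, and to
$G_p(f),G_p(f')$ with exponent $q$, to get
\[
  \norm{f'-f}_p\lesssim b^{\beta/r},\qquad
  \norm{u}_q\lesssim b^{1-1/r}.
\]
Hence, $b\lesssim(\tau/\rho)^r$ and
$\norm{S(y+h)-S(y)}_p\lesssim\rho\,\tau^\beta$.

The map $S$ thus satisfies (B1) with $Q\lesssim\tau^\beta$ for every
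$\tau\in(0,1]$, and (B2) with $\gamma=0$. Take $\sigma=(c\eps)^{1/r}$
with $c$ small. By Proposition~\ref{prop:smooth}, $R=S_\sigma$ is
$\eps$-accurate, $\omega_R(t)\lesssim t^\beta$ on $(0,1]$, and
\[
  \Lip(R)\lesssim(\sigma M^{-1/r})^{\beta-1}
  \asymp(M/\eps)^{|1/p-1/2|}.
\]

\emph{Lower bound.} Apply Proposition~\ref{prop:hard} with $n=1$. As
$m$ runs through the powers of two up to $M/2$ and $\eta$ through
$[16\eps,1/2]\supset[1/4,1/2]$, the ratio $\eta/m$ covers
$[64\eps/M,1/2]$. Hence, $\omega_p^\star(CT)\gtrsim T^\beta$ whenever
$T^r$ lies in this interval. Given $t\in(0,1]$, choose such a $T$ with
$T\asymp\max\{t,(\eps/M)^{1/r}\}$. By~\eqref{eq:sub},
$\omega_p^\star(t)\gtrsim t\,T^{\beta-1}$, which is the lower bound
in~\eqref{eq:mainp}. The bound on $K_p^\star$ follows by taking $t$
small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
\emph{Upper bound.} Let $\delta=\sigma=c\eps$ with $c$ small. We apply
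Proposition~\ref{prop:smooth} to the map of
Proposition~\ref{prop:multi} with $\mu=M$. This gives an
$\eps$-accurate algorithm with $\Lip(R)\lesssim Mw(M)/\eps$, which
bounds $K_1^\star$ and covers $t\leq\eps/M$. For
$\eps/M\leq t\leq\eps$, the map of Proposition~\ref{prop:multi} with
$\mu=\eps/t$ is $\eps$-accurate and has
$\omega_S(ct)\lesssim w(\eps/t)$, so that~\eqref{eq:sub} applies. For
$t\geq\eps$, we use that $\eps$-accurate outputs have norm at most two.

\emph{Lower bound.} Given $\mu\in[1,M]$, let $L=\log(eN/\mu)$ and
$n=\max\{1,\lfloor\min\{\mu,L\}/4\rfloor\}$. Let $d$ be the largest
power of two with $m=nd\leq\max\{1,\mu/2\}$. Then $m\asymp\mu$,
$m\leq M-1$, and $d^{-1/2}\asymp w(\mu)$. If $n=1$, then
$d2^n\leq M\leq N/2$. If $n\geq2$, then $d\leq\mu/4$ and
$2^n\leq(eN/\mu)^{1/4}\leq2N/\mu$, so again $d2^n\leq N/2$.
Proposition~\ref{prop:hard} with $\eta=16\eps$ and~\eqref{eq:sub} give
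\[
  \omega_1^\star(t)\gtrsim\min\{1,\mu t/\eps\}\,w(\mu).
\]
The choices $\mu=M$, $\mu=\eps/t$, and $\mu=1$ yield the three regimes.
The first one also bounds $K_1^\star$ from below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Let $\tau=M^{-1/r}$. We may assume that $\omega_R(\tau)<\infty$ and,
after subtracting $R(0)\in\ker A$, that $R(0)=0$. Extend $R$ to $\R^M$
by $S(y)=\varrho(y)R(y/\varrho(y))$, where
$\varrho(y)=\max\{1,\norm{y}_A\}$. The function $\varrho$ is
$1$-Lipschitz and $y\mapsto y/\varrho(y)$ is $2$-Lipschitz. For
$\norm{h}_A\leq\tau$, it follows that
\[
  \norm{S(y+h)-S(y)}_p\leq\varrho(y)\,\omega_R(2\tau)
  +\tau\,\omega_R(1).
\]
By~\eqref{eq:sub}, condition (B1) holds with
$Q\lesssim\omega_R(\tau)$. Let $B$ be the derivative at the origin of
the smoothed map $S_1$. Since $AS_1(y)=\E[y+Ag]=y$, we have
$AB=\mathrm{Id}$. Proposition~\ref{prop:smooth}(ii) gives
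$\Lambda_p(A)\leq\norm{BA}_{p\to p}\lesssim\omega_R(\tau)/\tau$.
Inequality~\eqref{eq:sub} extends this to all $t\leq\tau$.
\end{proof}

\section{Conclusions}

We have determined the best worst-case stability that is compatible
with solving an $\ell_p$-regularized problem to a given tolerance. Any
positive tolerance permits a Lipschitz algorithm whose constant is
bounded in terms of $M$, $\eps$, and $p$. No tolerance in the range
considered improves the dimension-free exponent $\min\{p/2,2/p\}$ for
$p>1$. These limits are a benchmark for any solver of~\eqref{eq:J},
including a network trained to imitate one. Our algorithms are defined
by expectations, and we have not studied the cost of evaluating them.
For $p=1$, our construction depends on the scale $t$ when $t>\eps/M$.
We do not know whether one algorithm can be optimal at all of these
scales.

\appendices
\section{Mathematical Preliminaries}

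\begin{lemma}[Comparison of Minimizers]\label{lem:mono}
Let $\Psi,\Psi'\colon\R^N\to\R$ be convex. Let $f$ minimize
$F(y-A\,\cdot)+\Psi$ and let $f'$ minimize $F(y+Ax-A\,\cdot)+\Psi'$.
There are $u\in\partial\Psi(f)$ and $u'\in\partial\Psi'(f')$ such that
\[
  \langle u'-u,f'-f\rangle\leq\langle u'-u,x\rangle.
\]
\end{lemma}
\begin{proof}
The two data terms are $E=F(y-A\,\cdot)$ and $E(\cdot-x)$. The
penalties are continuous, so the sum rule provides such $u,u'$ with
$-u\in\partial E(f)$ and $-u'\in\partial E(f'-x)$. The inequality is
the monotonicity of $\partial E$.
\end{proof}

We use three published inequalities. First, for $p\in(1,\infty)$, let
$G_p(f)_i=\operatorname{sign}(f_i)|f_i|^{p-1}$. This map sends the unit
ball of $\ell_p$ onto that of $\ell_q$, $q=p/(p-1)$, with inverse
$G_q$. For $\norm{f}_p,\norm{f'}_p\leq1$,
\begin{equation}\label{eq:growth}
  \langle G_p(f')-G_p(f),f'-f\rangle
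  \geq c_p\norm{f'-f}_p^{\max\{p,2\}},
\end{equation}
where $c_p=2^{2-p}$ for $p\geq2$ and $c_p=(p-1)2^{p-2}$ for
$p<2$~\cite[Sec.~IV]{source}. Second, independent uniform signs
satisfy~\cite{Szarek}
\begin{equation}\label{eq:khin}
  \E|s_1+\dots+s_d|\geq\sqrt{d/2}.
\end{equation}
Third, a convex function of independent $[0,1]$-valued variables that
is $1$-Lipschitz in the Euclidean norm has variance at most
one~\cite[Ch.~3]{BLM}.

The following computation is standard. Its averaging step goes back to
Rudin~\cite{Rudin}.

\begin{proposition}[Random Hadamard Sampling]\label{prop:walsh}
Let $A$ keep each row of the $N\times N$ Walsh--Hadamard matrix $H$
independently with probability $1/2$. With probability $1-O(1/N)$, we
have $\Lambda_p(A)\geq N^{|1/p-1/2|}/4$ for all $p\in[1,\infty)$.
\end{proposition}
\begin{proof}
The orthogonal projection $P=A^\dagger A$ is a convolution on the
dyadic group. If $AB=\mathrm{Id}$, then $U=BA$ satisfies $UP=U$ and
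$PU=P$. Averaging the conjugates of $U$ by translations gives a
convolution $\bar U$ with the same properties and no larger norm.
Convolutions commute, so $\bar U=P$. Thus,
$\Lambda_p(A)=\norm{P}_{p\to p}$.

Let $\zeta\in\{0,1\}^N$ indicate the kept rows. The first column of $P$
is $H^\T\zeta/N$. Its $\ell_1$ norm is a convex $1$-Lipschitz function
of $\zeta$, with mean at least $\sqrt{N/8}$ by~\eqref{eq:khin}. By
Chebyshev's inequality, it exceeds $\sqrt N/4$ with probability
$1-O(1/N)$. The $\ell_p$ norm of this column is then at least
$N^{1/p-1/2}/4$, which settles $p\leq2$. The case $p>2$ follows by
duality, as $P$ is symmetric.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Antun} V.~Antun, F.~Renna, C.~Poon, B.~Adcock, and
A.~C. Hansen, ``On instabilities of deep learning in image
reconstruction and the potential costs of AI,'' \emph{Proc. Natl. Acad.
Sci. USA}, vol.~117, pp.~30088--30095, 2020.
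\bibitem{source} P.~del Aguila Pla, S.~Neumayer, and M.~Unser,
``Stability of image-reconstruction algorithms,'' \emph{IEEE Trans.
Comput. Imaging}, vol.~9, pp.~1--12, 2023, arXiv:2206.07128.
\bibitem{Berk} A.~Berk, S.~Brugiapaglia, and T.~Hoheisel, ``LASSO
reloaded: A variational analysis perspective with applications to
compressed sensing,'' arXiv:2205.06872, 2022.
\bibitem{Cui} Y.~Cui, T.~Hoheisel, T.~T.~A. Nghia, and D.~Sun,
``Lipschitz stability of least-squares problems regularized by
functions with $\mathcal C^2$-cone reducible conjugates,''
arXiv:2409.13118, 2024.
\bibitem{Behrens} A.~Behrens, M.~Iske, M.~Jiang, P.~Maass, and
S.~Neumayer, ``A remark on an error analysis for classical and learned
Tikhonov regularization schemes,'' arXiv:2604.00759, 2026.
\bibitem{Gottschling} N.~M. Gottschling, V.~Antun, A.~C. Hansen, and
B.~Adcock, ``The troublesome kernel: On hallucinations, no free lunches
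and the accuracy-stability trade-off in inverse problems,''
arXiv:2001.01258.
\bibitem{Kumabe} S.~Kumabe and Y.~Yoshida, ``Lipschitz continuous
algorithms for graph problems,'' in \emph{Proc. IEEE FOCS}, 2023.
\bibitem{Bjornestal} B.~O. Bj\"ornest{\aa}l, ``Local Lipschitz
continuity of the metric projection operator,'' \emph{Banach Center
Publ.}, vol.~4, pp.~43--53, 1979.
\bibitem{Lewis} D.~R. Lewis, ``Finite dimensional subspaces of $L_p$,''
\emph{Studia Math.}, vol.~63, pp.~207--212, 1978.
\bibitem{Albrecht} P.~V. Al'brecht, ``Orders of moduli of continuity of
operators of almost best approximation,'' \emph{Russian Acad. Sci. Sb.
Math.}, vol.~83, pp.~1--22, 1995.
\bibitem{Cohen} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter, ``Certified
adversarial robustness via randomized smoothing,'' in \emph{Proc.
ICML}, 2019.
\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss, \emph{Geometric
Nonlinear Functional Analysis}, vol.~1. Amer. Math. Soc., 2000.
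\bibitem{Kalai} A.~Kalai and S.~Vempala, ``Efficient algorithms for
online decision problems,'' \emph{J. Comput. System Sci.}, vol.~71,
pp.~291--307, 2005.
\bibitem{Lindenstrauss} J.~Lindenstrauss, ``On nonlinear projections in
Banach spaces,'' \emph{Michigan Math. J.}, vol.~11, pp.~263--287, 1964.
\bibitem{GK} G.~Godefroy and N.~J. Kalton, ``Lipschitz-free Banach
spaces,'' \emph{Studia Math.}, vol.~159, pp.~121--141, 2003.
\bibitem{Szarek} S.~J. Szarek, ``On the best constants in the Khinchin
inequality,'' \emph{Studia Math.}, vol.~58, pp.~197--208, 1976.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart,
\emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Rudin} W.~Rudin, ``Projections on invariant subspaces,''
\emph{Proc. Amer. Math. Soc.}, vol.~13, pp.~429--432, 1962.
\end{thebibliography}
\end{document}
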